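# The Minimum Feedback for Block-based Coding in Long Finite-buffer Line Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network coding with one acknowledgment per block of $K$ packets guarantees that every block is decoded. It uses feedback at a frequency of order $1/K$ and needs relays that can store a whole block. We determine how far both costs can be reduced on arbitrarily long lines of independent links with erasure probability $\varepsilon$, when feedback is instantaneous and lossless and control information is not charged against packets or buffers. Fix a throughput $R<1-\varepsilon$, and let the buffer size lie between a suitable multiple of $\log K$ and a polynomial in $K$. The least feedback frequency of a scheme that never mixes blocks is then $\exp(-K D(R\|1-\varepsilon)/R)$, up to polynomial factors. With a large fixed buffer of $m$ packets, the exponent falls short of this value by $e^{-\Theta(m)}$. It remains positive for every $m\ge1$, at every throughput below the long-line capacity with unlimited feedback.

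## I. Introduction

A relay with a finite buffer must keep deleting packets to make room for new ones, and feedback tells it when a deletion is safe. Feedback consumes bandwidth and energy on the reverse path, so it is natural to ask how little of it a reliable network needs.

Torabkhani, Vellambi and Fekri [1] proposed random linear coding (RLC) within blocks of $K$ packets, with one hop-by-hop acknowledgment per block. Their scheme delivers every block, has a well-defined block delay, and sends $K$ times less feedback than per-packet retransmission (ARQ). Each relay must store at least $K$ packets. They estimated its throughput and delay by an iterative approximation.

Much is known when feedback is unlimited or absent. With unlimited feedback, ARQ achieves the capacity of a finite-buffer line [2]. On a fixed network, finite-memory RLC [3] over a large field approaches that rate without feedback [2], [4], and a one-packet memory is often order-optimal [5]. These results rely on a source that keeps its data, or count innovative packets instead of decoded blocks. On a line of $h$ hops without feedback, codes that process batches separately need $\Omega(\log h)$ link uses per batch to keep a constant rate [6], [7]. Periodic feedback on one link is studied in [8]. None of these works determines how much feedback is needed when $K$ stays fixed and $h$ grows.

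Rare repeat requests are a classical idea [9]. If relays can store whole blocks, one would protect each block by an erasure code and report only the failures, which suggests an exponentially small feedback frequency. This leaves two questions.

First, can the feedback be rarer still? One message could report many failures, and a long line has ample total storage for backup copies. We prove that, with polynomial buffers, such methods save at most a polynomial factor.

Second, must a block fit in a buffer? If it does not, no relay can decode it or confirm that it holds all of it. We construct a scheme in which a block is spread over many relays and never loses rank, for any erasure pattern. Logarithmic buffers then attain the optimal exponent. Even one-packet buffers allow exponentially rare feedback, at any throughput below that of ARQ on long lines.

The construction uses the accumulator update of [3]. The relation between its rank and a minimum cut is due to [4]. Path representations of queues with blocking are standard [10], and pipelining messages in separate time windows appears, for example, in [11]. The new elements are the lower bound, a local test that certifies a deletion, and a repair procedure whose cost per link is bounded uniformly in $h$.

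Section II gives the model and the results, and Section III proves the lower bound. Section IV describes the scheme. Section V computes its throughput, delay and feedback frequency. Section VI compares the results with [1].

## II. Problem Statement and Network Model

The network has a source $v_0$, relays $v_1,\dots,v_{h-1}$ and a destination $v_h$. Link $i=(v_{i-1},v_i)$ erases each packet with probability $\varepsilon\in(0,1)$, independently over links and epochs. Each relay has an initially empty buffer of $m$ packets. The source holds infinitely many blocks of $K$ packets, and neither end node has a storage limit. Nodes know their positions and share a clock.

Following [2], an epoch has three stages.

1. Each node transmits at most one packet, computed from its buffer.
2. In the order $v_h,\dots,v_1$, each node may send a lossless feedback message to its predecessor. The message may depend on what the node has just received from either side.
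3. Each node updates its buffer.

A packet consists of a header and a payload from a finite alphabet $\mathcal A$, which the scheme may choose. Headers, feedback and bookkeeping form the *control information*. It does not depend on the source data, and it is not charged against the links or buffers.

A scheme is *block-based* if each payload is labelled with one block and is computed only from payloads with that label. The control information selects the labels and the functions, which need not be linear. A block is *delivered* once the payloads received by $v_h$ determine it. Its *delay* runs from its first transmission to its delivery. A scheme is *lossless* if every block is delivered almost surely, with mean delay bounded over all blocks.

The *throughput* and the *feedback frequency* are

$$\liminf_{t\to\infty}\frac Kt\,\mathbb E[\text{blocks delivered by epoch }t],\qquad f=\limsup_{t\to\infty}\frac{\mathbb E[\text{feedback messages by epoch }t]}{ht}.$$

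A message is counted once on each link it crosses. Let $f^*(K,m,R)$ be the supremum over $h$ of the infimum of $f$ over lossless block-based schemes with throughput at least $R$.

Let $C_m$ be the infimum over $h$ of the throughput of hop-by-hop ARQ with buffers of size $m$. It is positive (Section V). Since ARQ is rate-optimal [2], no throughput above $C_m$ is achievable on all lines.

We write $\bar\varepsilon=1-\varepsilon$, fix $0<R<\bar\varepsilon$, and put

$$D(R)=R\ln\frac R{\bar\varepsilon}+(1-R)\ln\frac{1-R}{\varepsilon},\qquad E(R)=\frac{D(R)}R,\qquad z=\frac{R\varepsilon}{(1-R)\bar\varepsilon}<1 .$$

Throughout, $K$ is sufficiently large. Constants and factors $\mathrm{poly}(K)$ may depend on $\varepsilon$ and $R$, and on $m$ when $m$ is said to be fixed. They never depend on $h$. The constants $c_0,c_1,c_2,m_0>0$ below depend only on $\varepsilon$ and $R$.

**Theorem 1.** Let $h\ge K^3e^{KE(R)}/c_0$. Every block-based scheme with throughput at least $R$, lossless or not, satisfies:

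- (a) $f\ge c_0e^{-KE(R)}/(mK^5)$, for all $m\ge1$;
- (b) $f\ge\exp\big(-K(E(R)-e^{-c_1m})\big)$, for fixed $m$.

**Theorem 2.** For every $h$ there is a lossless linear block-based scheme with throughput at least $R$ and the following feedback frequency.

- (a) If $m\ge1$ is fixed and $R<C_m$, then $f\le\mathrm{poly}(K)\exp\big(-K(C_m-R)^3/(4RC_m)\big)$.
- (b) If $m_0\le m\le4\log_{1/z}K+2$, then $f\le\mathrm{poly}(K)\exp\big(-K(E(R)-c_2z^{m/4})\big)$.

In both cases the mean delay of each block is at most $(1+O(1/K))\,mh/R+\mathrm{poly}(K)$. Field elements, headers, feedback messages and relay bookkeeping take $\mathrm{poly}(K)$ bits.

A relay may leave part of its buffer unused, so the two theorems give the following.

**Corollary.** If $4\log_{1/z}K\le m\le K^{O(1)}$, then

$$\ln f^*(K,m,R)=-KE(R)+O(\log K).$$

For fixed $m\ge m_0$, every limit point of $-K^{-1}\ln f^*(K,m,R)$ as $K\to\infty$ lies between $E(R)-c_2z^{m/4}$ and $E(R)-e^{-c_1m}$.

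## III. A Lower Bound on Feedback

We show that a busy link with no feedback in a long time window loses some information in that window. A long stretch of links cannot lose more information than enters it, so feedback must be frequent enough to prevent most of these losses.

Once the control information is fixed, every payload labelled $b$ is a function of block $b$. The *dimension* of a set of such payloads is the logarithm, to base $|\mathcal A|$, of its number of possible values. Dimension is subadditive and cannot increase under processing. It is at most $K$, and at most the number of payloads.

Consider a link $i\ge2$ and a window of $T$ epochs. Condition on the history before the window, all random choices of the nodes, and the erasures of links $1,\dots,i-1$ in the window. Let $v_0,\dots,v_{i-1}$ run as if no feedback crossed link $i$ in the window. We call this the *silent run*. It is independent of the erasures of link $i$ in the window.

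The silent run determines the number $n_b$ of payloads labelled $b$ sent over link $i$, and their dimension $r_b$. Let $\hat r_b$ be the dimension of those that are not erased. Given the silent run, the $\hat r_b$ are independent.

**Lemma 1.** Let $0<p\le1$, $\Lambda=\lceil16K^2/p\rceil$, $T=Km\Lambda$ and $h>\Lambda$. Suppose that for each link $i\ge2$ and each window, outside an event of probability $1/(8K)$, the silent run determines numbers $\theta_b\ge0$ such that

$$\sum_b\theta_b\le(R-3/K)T,\qquad \Pr(\hat r_b\le\theta_b\mid\text{silent run})\ge p\quad\text{whenever }\theta_b<K .$$

If the throughput is at least $R$, then $f\ge p/(204\,mK^4)$.

*Proof.* Since $\Lambda\le17K^2/p$, it suffices to derive a contradiction from $f\le1/(12KT)$.

Choose $\lfloor(h-1)/\Lambda\rfloor$ disjoint stretches of $\Lambda$ consecutive relays. Their outgoing links number at least $h/3$. Fix a stretch $v_a,\dots,v_{a+\Lambda-1}$ and a window. Let $\sigma_b$ count the payloads labelled $b$ stored in the stretch when the window opens. Then $\sum_b\sigma_b\le m\Lambda=T/K$.

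For $a\le i\le a+\Lambda$, take the payloads received over link $i$ in the window, together with those initially stored in $v_i,\dots,v_{a+\Lambda-1}$. Let $\Phi_i$ be the sum over blocks of their dimensions. Each summand is nonincreasing in $i$, and $\Phi_a\le2T$. Hence the average of $\Phi_{i-1}-\Phi_i$ over the stretch is at most

$$2T/\Lambda\le pT/(8K^2).\tag{1}$$

If link $i$ carries no feedback in the window, the silent run is the actual run, and

$$\Phi_{i-1}-\Phi_i\ge\sum_b(r_b-\sigma_b-\hat r_b)^+ .\tag{2}$$

Choose uniformly one of the outgoing links and one of the first $W$ consecutive windows, and let $W\to\infty$. A delivered block has sent dimension $K$ over every link. By subadditivity, the total dimension sent in the chosen window has mean at least $(R-o(1))T$. It is at most $T$, so it reaches $(R-1/K)T$ with probability at least $1/K-o(1)$. Feedback occurs on the chosen link in the chosen window with probability at most $3fT+o(1)\le1/(4K)+o(1)$.

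Now condition on a silent run for which the $\theta_b$ exist and $\sum_b r_b\ge(R-1/K)T$. The right side of (2) is at least

$$Z=\sum_b(r_b-\sigma_b-\theta_b)^+\,\mathbf 1\{\hat r_b\le\theta_b\}.$$

The weights are at most $K$, sum to at least $T/K$, and vanish unless $\theta_b<K$. Thus $\mathbb EZ\ge pT/K$ and $\operatorname{Var}Z\le K\,\mathbb EZ$. By Chebyshev's inequality, $Z<pT/(2K)$ has probability at most $4K^2/(pT)\le1/(4K)$.

It follows that $\Phi_{i-1}-\Phi_i\ge pT/(2K)$ with probability at least

$$\frac1K-\frac1{4K}-\frac1{8K}-\frac1{4K}-o(1)=\frac3{8K}-o(1).$$

This contradicts (1). ∎

*Proof of Theorem 1.* (a) Take $\theta_b=(R-3/K)n_b$. The dimension $\hat r_b$ is at most the number of unerased payloads. Exactly $j$ of $n$ payloads are unerased with probability at least $e^{-nD(j/n)}/(n+1)$. For $j=\lfloor\theta_b\rfloor$ and $0<\theta_b<K$, we have $n_bD(j/n_b)\le KE(R)+O(1)$. Lemma 1 therefore applies with $p$ of order $e^{-KE(R)}/K$.

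(b) Give idle epochs a dummy label of dimension zero. Split the window into groups of $m+1$ epochs, and call a group *starved* if link $i-1$ erases throughout it. Put $\alpha=\varepsilon^{m+1}/(2m+2)$. By Chebyshev's inequality, at least $\alpha T$ groups are starved, except with probability $O(1/T)\le1/(8K)$.

In a starved group, $v_{i-1}$ computes $m+1$ payloads from at most $m$ stored ones. Some label $b$ is therefore sent more often than it occurs among the stored payloads. Charge the group to one such label. If all its payloads in the group arrive, their dimension is at least one less than their number.

Call $b$ *heavy* if at least $\alpha n_b/2$ groups are charged to it. The other labels receive at most $\alpha T/2$ charges, so $\sum_{b\text{ heavy}}n_b\ge\alpha T/2$. Let

$$\kappa=\min\{\alpha R^{m+1}/4,\ (\bar\varepsilon-R)/2\},\qquad \eta=c\kappa,$$

where $c=c(\varepsilon,R)\le1/2$ is small. Put $\theta_b=(R-\eta)n_b$ for heavy labels and $\theta_b=(R+\alpha\eta/4)n_b$ for the others. Then $\sum_b\theta_b\le(R-\alpha\eta/4)T\le(R-3/K)T$.

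For a label that is not heavy, the estimate in (a) gives probability at least $\exp(-KE(R+\alpha\eta/4)-o(K))$.

For a heavy label, let $U$ be the number of its payloads that arrive, minus the number of its charged groups in which all of them arrive. Then $\hat r_b\le U$. Change the success probability of link $i$ to $R+\kappa$. Under this law, $U$ has variance $O(n_b)$ and

$$\mathbb EU\le(R+\kappa-\alpha R^{m+1}/2)n_b\le(R-\kappa)n_b .$$

For $n_b$ above a constant, with probability at least $1/2$ we have $U\le\theta_b$ and $(R+\kappa)n_b+O(\sqrt{n_b})$ arrivals. Returning to the true law gives

$$\Pr(\hat r_b\le\theta_b)\ge\exp\big(-n_bD(R+\kappa)-O(\sqrt{n_b})\big).$$

For bounded $n_b$, the bound $\varepsilon^{n_b}$ suffices. Also, $\theta_b<K$ means $n_b<K/(R-\eta)$. Lemma 1 thus applies with

$$-K^{-1}\ln p=\max\Big\{E(R+\alpha\eta/4),\ \frac{D(R+\kappa)}{R-c\kappa}\Big\}+o(1).$$

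On $[R,(R+\bar\varepsilon)/2]$, the derivatives of $D$ and $E$ are negative and bounded away from zero. Moreover, $\alpha,\kappa\ge e^{-O(m)}$. For small $c$ and large $c_1$, the maximum is at most $E(R)-2e^{-c_1m}$. ∎

## IV. A Block-based Scheme for Small Buffers

Each block travels along the line in a moving interval of relays. Received packets are *added* to stored ones, which is an invertible operation. Rank can then be lost only when the rear of the interval is cleared, and local rank checks certify that clearing is safe.

### A. Geometry

The parameters are the number $u$ of buffer slots used at each node, a constant $J$, and integers $\tau$ and $w$. After padding each block with fewer than $J$ zero packets, we may assume $K=Jk$. We require

$$\tau=\Theta(K),\qquad k/u\le w\le\tau .\tag{3}$$

Put $\ell=(J+1)w$, $N=(J+1)\tau$ and $L=K^4$. Coding is over the field of size $q=2^{K^2}$.

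We describe the scheme on nodes indexed by $\mathbb Z$. The source simulates the nodes $x\le0$, and the destination simulates the nodes $x\ge h$. Links $1,\dots,h$ are called *real*.

*Segment* $S_s$ consists of the nodes $(s-1)\ell+1,\dots,s\ell$. It is divided into *zones* $1,\dots,J+1$ of $w$ nodes each, numbered from its downstream end. Zone $J+1$ is the *guard*. A block is *parked* in a segment by storing $K$ independent packets there, with $k$ in each of the zones $1,\dots,J$, filling the slots of each zone from its downstream end.

*Route* $s$ is $S_s\cup\dots\cup S_{s+L}$. Its *origin* is $S_s$ and its *target* is $S_{s+L}$.

Let $g(n)=\lfloor n/(KL)\rfloor$. Block $n\ge0$ starts parked in $S_{-n-Lg(n)}$, so a gap of $L$ segments follows every $KL$ blocks. For $i>-g(n)$, *job* $(n,i)$ moves block $n$ from $S_{(i-1)L-n}$ to $S_{iL-n}$.

Each packet carries two coding vectors, which undergo the same operations as its payload. The first refers to the source packets and is used for decoding. The second refers to the $K$ packets as they were last parked. Its $k$ coordinates belonging to zone $j$ form *part* $j$. Empty slots count as zero. A node is *occupied* by a block if it stores a packet of that block with a nonzero vector.

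### B. The protocol

Every link carries a header in every epoch. Alarms and acknowledgments concern a single route and are relayed back to its first node. Time is divided into *frames*, numbered from $0$, each with four phases.

**1. Launch (one epoch).** Decisions are made from downstream to upstream. A parked block is launched on its next job unless the route contains a packet of another block that is not launched in this frame. To implement this, each node occupied by a block that is not launched sends a *hold* message $(L+1)\ell$ hops upstream, identifying the block's route.

If nothing is launched on a route, the last node of its origin issues a *void notice*. Nodes of the route that have the notice copy it into their headers for the rest of the frame. A node that knows a route to be void takes no other action for it in phases 2 and 3. Alarms on a void route affect no block.

**2. Flight ($LN$ epochs).** After $t$ epochs, the zones of a route are those of its origin shifted downstream by $\Delta(t)=\lfloor tw/\tau\rfloor$. They finish in the target. A node that enters a zone leaves it $\tau$ epochs later, unless the flight ends first. Three rules apply.

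- *Coding.* A link is used when both its ends lie in the same zone $j\le J$ at the start of the epoch. The sender transmits a uniformly random combination of its slots. The receiver adds an independent uniformly random multiple of it to each of its slots. A node occupied by another block neither sends nor accepts payloads for this route.
- *Checking.* A node that entered zone $j\le J$ during the flight makes a check in the epoch in which it leaves that zone. It raises an *alarm* unless the packets it accepted in zone $j$ have rank $k$ in part $j$.
- *Clearing.* A node leaving the guard deletes its packets of the launched block, unless it has raised or heard an alarm for this job, in this epoch or earlier.

**3. Packing.** Let $\pi_1\le\dots\le\pi_K$ be the positions of the packets of a block parked in the target. Packing consists of $K+1$ sweeps. Each sweep crosses the links of the target in order, one *step* per link.

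The first sweep carries a list of coding vectors. Each node examines its packets in turn, appends the vectors that are independent of the list, and deletes the other packets. This numbers the surviving packets from upstream. The remaining sweeps move packets $K,K-1,\dots,1$, in turn, to $\pi_K,\pi_{K-1},\dots,\pi_1$. On links that the packet need not cross, a step is only a header.

The first node of the target starts packing only if it has neither raised nor heard an alarm. Each step is repeated in $K^2$ scheduled epochs. Its receiver raises an alarm, and accepts nothing, if it gets no copy or is occupied by another block. The sender deletes a moved packet only if the step ends without an alarm. A node that has raised or heard an alarm sends no further steps.

A job with no alarm is *on time*. Otherwise it is *late*.

**4. Repair ($L+1$ epochs).** A late job on route $s$ waits for the first later frame at whose start no earlier block has a packet in the route. The first node of the route learns this from the hold messages. The job then restarts packing, with sweeps over the whole route. It makes one transmission per frame, in epoch $s\bmod(L+1)$ of this phase, and repeats each step until it is acknowledged. Nodes occupied by later blocks only pass on headers. The block counts as parked when its repair ends.

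A frame lasts $LN+O(K^4)=(1+O(1/K))LN$ epochs. Routes can be named by relative position, so the control information at each relay takes $\mathrm{poly}(K)$ bits.

### C. Correctness

**Lemma 2.** The following hold for all erasures and coefficients.

- (i) Blocks keep their order along the line, and job $(n,i)$ is not launched before job $(n-1,i)$, when the latter exists.
- (ii) The stored packets of each block always have rank $K$.
- (iii) An on-time job or a completed repair parks the block in its target, using only forward moves and $u$ slots per node. All nodes of the route learn the outcome.

*Proof.* (i) Packets move one hop at a time and never enter a node occupied by another block, so order is preserved. Suppose block $n$ is ready for job $(n,i)$ and job $(n-1,i)$ has not been launched. Then block $n-1$ lies in the next segment, and it holds block $n$ unless both are launched together.

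(ii) During a flight, nodes pass from zone $j$ to zone $j+1$, and transmissions stay within a zone. Consequently,

$$\text{the block's packets in zone }j\text{ involve only parts }1,\dots,j.\tag{4}$$

Suppose node $x$ clears at time $t$. If it started in the guard, it stores nothing of the block. Otherwise it entered the guard at time $t-\tau$. At that same time, for each $j\le J$, some node $y_j>x$ entered zone $j$. Each $y_j$ makes its check at time $t$, and all these checks pass, since $x$ hears no alarm.

By (4), a node entering zone $j$ brings nothing in part $j$. In part $j$, the packets accepted by $y_j$ therefore lie in the span of the contents of zone $j$ at time $t-\tau$. Those contents have rank $k$ in part $j$. By (4) again, the nodes beyond $x$ held rank $K$ at time $t-\tau$.

Since then, none of these nodes has cleared, and link $(x,x+1)$ has not been used for the block. In each epoch their contents were multiplied by a triangular matrix with unit diagonal. They still have rank $K$, so clearing $x$ is safe. Packing and repair delete only dependent packets and packets that have been copied.

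(iii) If a node fails its check for zone $j$, so does every node downstream of it that makes this check, because what they accept in part $j$ lies in the span of what it accepted. The first node of the target makes all $J$ checks. It therefore raises or hears an alarm whenever there is one in the flight. If it starts packing, every node that left the guard has cleared, and the whole block lies in the target.

At the end of any flight, (4) and the limit of $u$ slots imply, for every $x$,

$$\operatorname{rank}(\text{packets of the block at nodes}>x)\le\#\{r:\pi_r>x\}.\tag{5}$$

The total rank is $K$, so the nodes up to $\pi_r$ hold rank at least $r$. The $r$-th surviving packet thus lies at or before $\pi_r$. Packets are moved in decreasing order, so each finds its intermediate nodes empty and a free slot at its final position. Inequality (5) remains true if packing is interrupted, and the same argument applies to the repair.

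Finally, any alarm leads to an alarm at the last node of the target, which the whole route hears. The whole route also hears the last acknowledgment of a repair. ∎

Call a job *faulty* if, with its erasures and coefficients, it would raise an alarm even as the only job in an otherwise empty network. A fault can make later jobs late, but only within a bounded range.

**Lemma 3.** If job $(n,i)$ is late, then some job $(n',i)$ with $n-KL\le n'\le n$ is faulty.

*Proof.* Suppose $(n,i)$ is late but not faulty. By Lemma 2(i), later blocks stay behind its zones. Hence some node $x$ was occupied by an earlier block when it entered zone 1, say at time $t$. By order, block $n-1$ then occupied a node at or before $x$.

By the launch rule, job $(n-1,i)$ was launched in the same frame. Its guard had passed $x$ by time $t$, so some node had failed to clear. That job had therefore raised an alarm by time $t$, during the flight.

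If the first alarm of $(n,i)$ occurs during the flight, at node $y$, we can choose $x\le y$, since the check at $y$ depends only on nodes up to $y$. Then $t$ precedes that alarm by at least $\tau$. Repeating the argument, we reach a faulty job in at most $LN/\tau+1\le KL$ steps. ∎

## V. Computation of Network Parameters

We first bound the network parameters in terms of the probability of a fault, and then estimate that probability. On routes with no real link, the simulating node conditions its random choices on there being no fault.

### A. Throughput, delay and feedback

**Lemma 4.** Suppose the probability of a fault is at most $p\le e^{-\Omega(K)}$. Then the scheme is lossless, has throughput at least $(1-O(1/K))K/N$, and has $f\le\mathrm{poly}(K)\,p$. The mean delay of each block is at most $(1+O(1/K))h\tau/w+\mathrm{poly}(K)$.

*Proof.* Distinct jobs use disjoint link-epoch pairs, selected on the basis of earlier frames. We may therefore draw the randomness of every job in advance. The fault indicators and the potential repair durations $\nu(n,i)$, measured in frames, are then all independent. Each $\nu(n,i)$ is a sum of $\mathrm{poly}(K)$ geometric variables.

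*A recursion for the lag.* Let $c(n,i)$ be the first frame at whose start job $(n,i)$ is complete, plus one if the job was late. Put $c(n,-g(n))=0$ and

$$\omega(n,i)=(1+\nu(n,i))\,\mathbf 1\{(n,i)\text{ is late}\}.$$

If block $n$ is ready when job $(n-1,i)$ is launched, it is launched too. Once that job is complete, no earlier block lies in the route of $(n,i)$, so neither a launch nor a repair has to wait. Hence

$$c(n,i)\le\max\{c(n,i-1)+1,\ c(n-1,i)\}+\omega(n,i),$$

where the second term is omitted for $n=0$. The *lag* $d(n,i)=c(n,i)-i-g(n)\ge0$ thus satisfies

$$d(n,i)\le\max\{d(n,i-1),\ d(n-1,i)-g(n)+g(n-1)\}+\omega(n,i).\tag{6}$$

Let $I=I(n)$ be the first index for which $S_{IL-n}$ lies beyond node $h+(L+1)\ell$. Then $I=n/L+h/(L\ell)+O(1)$. After job $(n,I)$, the block is delivered and causes no more feedback on real links. We claim that, uniformly in $n$,

$$\mathbb E\,d(n,I)\le\mathrm{poly}(K)\,ph.\tag{7}$$

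*Proof of (7).* Let *cell* $(a,i)$ consist of the jobs $(n',i)$ with $g(n')=a$. Let $\chi(a,i)$ indicate that the cell contains a faulty job, and let $V(a,i)$ be the sum of $1+\nu$ over the cell. By Lemma 3, the total of $\omega$ over the cell is at most

$$V(a,i)\chi(a,i)+V(a,i)\chi(a-1,i).$$

Each of the two terms defines an array of independent variables. Let $Y$ be either array. Choose $\lambda=1/\mathrm{poly}(K)\le1$ with $\mathbb Ee^{\lambda V}\le2$. Then $\mathbb E(e^{\lambda Y}-1)\le\gamma$, where $\gamma=KLp$.

Consider paths of cells that start at $(g(n),I)$ and decrease one coordinate by one at each step. Let $Z\ge0$ be the maximum over such paths of $\sum Y-x/2$, where $x$ is the total decrease in $a$. Unrolling (6) bounds $d(n,I)$ by the sum of the two versions of $Z$.

A faulty job $(n',i)$ has a real link in its route, so $i>n'/L$. Therefore $Y$ can be nonzero at cell $(g(n)-x,I-y)$ only if $y\le Kx+H$, for some $1\le H=O(h+K)$.

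Expand $e^{\lambda\sum Y}=\prod\big(1+(e^{\lambda Y}-1)\big)$. This gives

$$e^{\lambda Z}\le1+\sum_{\text{chains}}e^{-\lambda x/2}\prod_{\text{cells of the chain}}(e^{\lambda Y}-1).$$

The sum is over nonempty monotone chains of distinct cells whose last cell has offset $(x,y)$ with $y\le Kx+H$.

Put $\beta=\max\{32\gamma/\lambda,\ \lambda/(4KH)\}$, so that $\beta K\le\lambda/4$. Multiply each term by $e^{\beta(Kx+H-y)}\ge1$ and sum over the increments of the chain. By independence,

$$\mathbb Ee^{\lambda Z}\le1+e^{\beta H}\sum_{r\ge1}\Big(\frac{\gamma}{(1-e^{-\lambda/4})(1-e^{-\beta})}\Big)^r\le1+\frac{32\gamma}{\lambda\beta}e^{\beta H}.$$

Apply Jensen's inequality. If $\beta=\lambda/(4KH)$, then $\lambda\,\mathbb EZ=O(K\gamma H/\lambda^2)$. Otherwise $\beta=32\gamma/\lambda$, and $\lambda\,\mathbb EZ\le1+\beta H\le(1+4K/\lambda)\beta H$. Both cases give (7).

*Throughput and delay.* Block $n$ is delivered by frame

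$$I+g(n)+d(n,I)=(1+1/K)\,n/L+O(h)+d(n,I).$$

Its delay is at most $h/(L\ell)+O(1)+d(n,I)$ frames. Together with (7) and the length of a frame, these bounds give losslessness, the throughput and the mean delay.

*Feedback.* On-time jobs send no feedback. A block that is held or is in a late job causes at most $\mathrm{poly}(K)$ messages per frame. Block $n$ spends at most $2d(n,I)$ such frames before completing job $(n,I)$. Only $O(tL)$ blocks can cause real feedback in the first $t$ frames. By (7), they send at most $\mathrm{poly}(K)\,pht$ messages in expectation.

It remains to count alarms on void routes. Suppose a job on such a route would not have been faulty. Every check beyond the origin would then have been preceded by a chain of unerased transmissions from the origin, and every packing step would have had an unerased copy. The void notice follows these transmissions and reaches each node before it could raise an alarm. So a void route causes alarms with probability at most $p$. There are $O(h+L)$ routes with real links, and these alarms also contribute at most $\mathrm{poly}(K)\,pht$. ∎

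### B. The probability of a fault

Let $X_x(t)$ indicate that link $x$ does not erase in epoch $t$. Consider lattice paths with three kinds of steps:

| Step | Cost |
|---|---|
| $(x,t-1)\to(x,t)$ | $X_x(t)$ |
| $(x-1,t-1)\to(x,t)$ | $0$ |
| $(x+1,t)\to(x,t)$ | $u$ |

For $t\ge0$ and $x\le t$, let $\Gamma(x,t)$ be the least cost of a path from $(0,0)$ to $(x,t)$. Under ARQ with buffers of size $u$, the number $F_x(t)$ of packets at nodes $\ge x$ satisfies, on interior links,

$$F_x(t)=\min\{F_x(t-1)+X_x(t),\ F_{x-1}(t-1),\ F_{x+1}(t)+u\}.\tag{8}$$

Thus $F$ increases along a path by at most the cost of that path.

**Lemma 5.** The probability of a fault is at most

$$\mathrm{poly}(K)\Big(\varepsilon^{K^2}+q^{-1}+\sup_{t\ge0,\ x\le tw/\tau-w+2}\Pr(\Gamma(x,t)<k)\Big).$$

*Proof.* The first term covers the packing steps. For the flight, fix $j$ and number the nodes so that zone $j$ is $\{\Delta(t)-w+1,\dots,\Delta(t)\}$.

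Run an auxiliary first-in first-out ARQ system on the $k$ packets parked in this zone. Use the same erasures, but close the links $x>\Delta(t-1)$ in epoch $t$. Then $F_x(t)=0$ on closed links, (8) holds on open links, and $F_x(0)=\min\{k,u(1-x)^+\}$.

Suppose a packet falls behind the zone at time $t_1$, that is, $F_{\Delta(t_1)-w+1}(t_1)<k$. Trace the minimum in (8) backwards until a closed link or time $0$ is reached. In the latter case, extend the path to $(1,0)$ by steps of cost $u$. We obtain a path of cost less than $k$ from some point $(\Delta(t_0-1)+1,t_0)$, where $\Delta(-1)=0$. Its duration is $t=t_1-t_0$, and its displacement is at most $tw/\tau-w+2$. A union bound over $j,t_0,t_1$ gives the third term.

Suppose instead that no packet falls behind. Then ARQ uses only links inside the zone, and each checking node receives all $k$ packets. Number the packets from the front, and let packet $r$ always use slot $r\bmod u$. When ARQ moves packet $r$, choose the coefficients so that this slot is sent and added to the same slot of the receiver. Set all other coefficients to zero.

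By induction, part $j$ of the vector sent in place of packet $r$ is the $r$-th unit vector plus a combination of earlier unit vectors. Each check for zone $j$ therefore has a $k\times k$ minor that is a nonzero polynomial in the coefficients. Its degree is at most $2kLN$, so by the Schwartz–Zippel lemma it vanishes with probability at most $2kLN/q$. A union bound over the checks gives the second term. ∎

**Lemma 6.** There is $\rho\in[C_u,u]$ such that $\mathbb E\,\Gamma(x,t)\ge C_ut-\rho x$ for all $t\ge0$ and $x\le t$.

*Proof.* Put $\psi(x,t)=\mathbb E\,\Gamma(x,t)-C_ut$. Take finitely many pairs $(x_r,t_r)$ with $\sum x_r=0$. Concatenate cheapest paths with these increments, and repeat the cycle indefinitely. The resulting path stays within a bounded range of links, so it fits inside a long ARQ line. By (8), the throughput of that line times $\sum t_r$ is at most $\sum\mathbb E\,\Gamma(x_r,t_r)$. Hence $\sum\psi(x_r,t_r)\ge0$.

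In particular, $\psi(0,t)\ge0$, and $|x'|\psi(x,t)+x\psi(x',t')\ge0$ for $x'<0<x$. The number $\rho=\sup_{x>0,\,t}\,(-\psi(x,t)/x)$ therefore satisfies the required inequality. The pairs $(1,1)$ and $(-1,0)$ give $C_u\le\rho\le u$. ∎

**Lemma 7.** For $0<\zeta<1$, put $y=\zeta^{u/2}$, $A=\varepsilon+\bar\varepsilon\zeta$ and $B=(A+y)/(1-y)$. Then, for every $k$,

$$\Pr(\Gamma(x,t)<k)\le\zeta^{-k}y^{-x}B^t/(1-y).$$

*Proof.* Give a path the weight $\zeta^{\text{cost}}y^{\text{displacement}}$. The three kinds of steps have mean weights $A$, $y$ and $y$, and the costs along a path are independent. The paths of duration $t$ thus have total mean weight $(A+y)^t/(1-y)^{t+1}$. Apply Markov's inequality. ∎

For small $\zeta$ we have $B<1$. On a finite ARQ line, $F_h(t)$ equals the cost of some path from time $0$ with displacement between $0$ and $h$. Lemma 7 therefore gives $C_u\ge\ln B/\ln\zeta>0$.

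*Proof of Theorem 2.* (a) Write $C=C_m$, and take $u=m$ and $J=\lceil2R/(C-R)\rceil$. Choose $\tau=K/((J+1)R)-O(1)$ so that the throughput bound in Lemma 4 is at least $R$, allowing for padding. Then

$$\delta:=C-k/\tau\ge(C-R)/2-O(1/K).$$

With $\rho$ from Lemma 6, put $w=\lfloor(C-\delta/2)\tau/\rho\rfloor$. Since $C\le\rho\le m$, condition (3) holds. For $x\le tw/\tau-w+2$, Lemma 6 gives

$$\mathbb E\,\Gamma(x,t)-k\ge\delta(t+\tau)/2-3m\ge\delta'(t+\tau)/2,\qquad\delta'=\delta-6m/\tau .$$

Changing all the erasures in one epoch changes $\Gamma$ by at most $1$. McDiarmid's inequality [12] therefore gives $\Pr(\Gamma\le\mathbb E\Gamma-a)\le e^{-2a^2/t}$ for $t\ge1$ and $a>0$. For $t=0$, $\Gamma$ is deterministic. Since $(t+\tau)^2\ge4t\tau$, we obtain

$$\Pr(\Gamma(x,t)<k)\le e^{-2\delta'^2\tau}.$$

As $J+1\le2C/(C-R)$, we have $2\delta'^2\tau\ge K(C-R)^3/(4RC)-O(1)$. Lemmas 4 and 5 prove (a).

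(b) Run two copies of the scheme, one for the even blocks and one for the odd blocks. Each has $J=1$ and its own $u=\lfloor m/2\rfloor$ slots. Shift the segments of the second copy upstream by $w$ nodes. Zone 1 of either copy then always coincides with a guard of the other, so their flights never use the same link for payloads in the same epoch.

Give the copies separate packing and repair phases. A frame still lasts $(1+O(1/K))LN$ epochs, so Lemma 4 applies to each copy. The total throughput bound is $(1-O(1/K))K/\tau$, which is at least $R$ for a suitable $\tau=K/R-O(1)$.

Use Lemma 7 with $\zeta=z$. Direct calculation gives $R\ln z-\ln A=D(R)$, and $\ln(B/A)=O(z^{m/4})$. Choose $m_0\ge4$ so that $B<z^R$ for all $m\ge m_0$. Since also $B>z$, we have $R<\ln B/\ln z<1$.

Put $w=\lfloor\tau\ln B/\ln y\rfloor$. Then $w\le\tau$ and $uw\ge2R\tau-u\ge K$, so (3) holds. This choice also gives $y^{-tw/\tau}B^t\le1$ and $y^w\le B^\tau/y$. Hence, for $x\le tw/\tau-w+2$,

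$$\Pr(\Gamma(x,t)<K)\le\frac{z^{-K}B^\tau}{y^3(1-y)}\le\mathrm{poly}(K)\exp\big(-K(E(R)-c_2z^{m/4})\big).$$

The last step uses $y\ge\sqrt z/K$, which follows from the upper bound on $m$. Lemmas 4 and 5 prove (b).

In both parts $\tau/w\le u\tau/k\le m/R$, which gives the stated delay. ∎

## VI. Comparison of Results

At throughput $R$, the scheme of [1] has $f=R/K$ and requires $m\ge K$. As an example, take $\varepsilon=0.2$ and $R=0.5$, so that $e^{-E(R)}=0.64$ and $z=1/4$. Buffers of $\lceil2\log_2K\rceil$ packets then allow lossless operation with $f\le\mathrm{poly}(K)\,0.64^K$ on a line of any length. On long lines, no block-based scheme with polynomial buffers improves on this by more than a polynomial factor.

For such buffers, the length required in Theorem 1 is also sharp up to a polynomial factor. Remove all feedback from the scheme of Theorem 2(b). Let the nodes always launch and clear on schedule, and drop any packet that packing cannot place. Blocks then do not interact, and each is lost with probability $O(hp)$, where $p\le\mathrm{poly}(K)e^{-KE(R)}$. For $h\le e^{KE(R)}/\mathrm{poly}(K)$, this is at most $1/K$, which is absorbed by decreasing $\tau$ by a constant. The resulting scheme loses some blocks but has throughput at least $R$ with $f=0$.

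The polynomial factors in the construction are large, so the results are asymptotic and do not give a practical protocol at the block sizes simulated in [1]. The construction uses instantaneous feedback, and the lower bound does not cover relays that mix different blocks. The exact exponent for each fixed $m$ remains open.
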